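# Q-learning with Separable Features in Resource Networks: Convergence at Every Discount Factor under Product-Form Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we study Q-learning with linear function approximation in problems with $n$ interacting resources, a known one-step reward, and i.i.d. exogenous information of unknown law. Each basis function is an indicator or an affine function of one post-decision resource level. We prove that the standard algorithm converges with probability 1, for every discount factor and every $n$, under three conditions: each decision is a network flow with concave profits, the fixed learning policy is ergodic with a positive product stationary law, and the basis functions are suitably scaled. The limit approximates the optimal marginal values within a factor $2/(1-\gamma)$ of the best approximation in the span. The number of samples needed to approach it is polynomial in $n$, the mixing time and the other problem parameters. The proof rests on a contraction property of the Bellman operator on marginal values, for which we give a necessary and sufficient condition. We also show that independence cannot be dropped, and that a variant which learns marginal values directly does not need it.**

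## I. INTRODUCTION

Function approximation is used in reinforcement learning so that a few parameters can stand for a very large number of states. Q-learning [2] converges when every state-action pair has its own parameter, but it may diverge once parameters are shared [3], [4].

Melo and Ribeiro [1] sought a condition under which the standard update converges for every discount factor, with a fixed learning policy and at a rate comparable to the tabular one. They proposed the bound $\sum_i|\xi_i(x,a)|\le1$ on the basis functions, and argued that it makes the mean dynamics contract in the maximum norm of the parameters. The bound is not sufficient (see Section IV). Their experiment, however, raises a further question. In it, the four "plane-based" functions $\mathbf x,\,1-\mathbf x,\,\mathbf y,\,1-\mathbf y$ did about as well as a grid of one hundred cells. Such *separable* architectures grow linearly with the dimension, whereas grids grow exponentially. When does Q-learning converge with them?

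The usual arguments do not answer this. The orthogonal projection onto separable functions of $n$ variables can have maximum norm of order $\sqrt n$, and the greedy policy may be very far from the learning policy.

In this paper, we answer the question for dynamic resource allocation, where separable approximations are in common use [15], [16]. We measure a function by its *marginal values*, that is, by its change when one unit of one resource is added. We prove that the Bellman operator contracts marginal values around every separable concave function exactly when greedy decisions respond to one extra unit by changing at most one unit. Network flows with concave profits have this property, however strongly they couple the resources. If the resource levels are independent under the learning policy, the projection does not expand marginal values either. These two facts lead to convergence, an error bound whose constant does not depend on $n$, and a polynomial rate.

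Section II sets up the model and Section III states the results. We then review earlier work, treat network flows, and discuss limitations. The main proofs are in the appendices.

## II. THE RESOURCE ALLOCATION FRAMEWORK

Let $\mathcal Y=\{0,\dots,K\}^n$ be the set of resource vectors, and let $e_i$ denote the $i$th unit vector. Let $\{W_t\}$ be i.i.d. with values in an arbitrary measurable space. It represents demands, prices, failures and so on.

At time $t$ the state is $(Y_{t-1},W_t)$. The action is the next resource vector $Y_t\in\mathcal Y$, and the reward is $r_{W_t}(Y_{t-1},Y_t)$. Here $r_w(x,y)\in[-R,R]\cup\{-\infty\}$ is measurable in $w$, with $R\ge1$. The value $-\infty$ marks an infeasible action, and every state has a feasible one. The agent knows $r_w$ once it observes $w$, but it does not know the law of $W$. Rewards are discounted by $0<\gamma<1$.

For $v:\mathcal Y\to\mathbb R$, define
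$$(T_wv)(x)=\gamma\max_{y}\,[\,r_w(x,y)+v(y)\,],\qquad Tv=\mathbb E[T_Wv].\tag{1}$$
A maximizer in (1) is called *$v$-greedy* at $(x,w)$. The operator $T$ is a $\gamma$-contraction in the maximum norm. If $v^*$ is its fixed point, the optimal Q-function is
$$Q^*((x,w),y)=r_w(x,y)+v^*(y).$$

Two points of $\mathcal Y$ are *neighbors* if $\|x-x'\|_1=1$. We measure marginal values by the seminorm
$$\|v\|_L=\max\{|v(x)-v(x')|:\ x,x'\text{ neighbors}\}.$$
This seminorm controls decisions. If $y$ is $v$-greedy and $y^*$ is optimal at the same state, their $Q^*$-values differ by at most $\|v-v^*\|_L\,\|y-y^*\|_1$.

We write $\mathcal C$ for the set of *separable concave* functions $u(y)=\sum_iu_i(y_i)$, where each $u_i$ has non-increasing increments.

A fixed stationary learning policy, using feasible actions, makes $\{Y_t\}$ a Markov chain with some transition matrix $P$. We call the policy *ergodic* if $P^s(y,\cdot)$ converges to the same law $\mu$ for every $y$. In that case we set
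$$\tau=1+\max_y\sum_{s\ge0}\|P^s(y,\cdot)-\mu\|_1<\infty,\qquad \mu_0=\min_{i,k}\ \mu\{y:y_i=k\}.$$
Note that $\mu_0$ involves only one-dimensional marginals.

## III. MAIN RESULT

Each coordinate $i$ is given one of two families of functions, named as in [1]:

- *grid-based:* $\phi_{ik}(y)=\mathbb I\{y_i=k\}$, for $k=0,\dots,K$;
- *plane-based:* $\phi_{i0}(y)=1-y_i/K$ and $\phi_{i1}(y)=y_i/K$.

The basis functions are
$$\xi_{ik}=\phi_{ik}\big/\sqrt{\mathbb E_\mu[\phi_{ik}]}.\tag{2}$$
Let $\mathcal V$ be their span, and let $\Pi$ be the orthogonal projection onto $\mathcal V$ in $L^2(\mu)$. We approximate $Q^*$ by
$$Q_\theta((x,w),y)=r_w(x,y)+v_\theta(y),\qquad v_\theta(y)=\xi^\top(y)\theta .$$
Q-learning moves $\theta$ along $\nabla_\theta Q_\theta$ in proportion to the temporal difference. The current reward cancels in that difference, so the update is
$$\theta_{t+1}=\theta_t+\alpha_t\,\xi(Y_t)\big[(T_{W_{t+1}}v_{\theta_t})(Y_t)-v_{\theta_t}(Y_t)\big].\tag{3}$$
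The step-sizes are deterministic and satisfy
$$\alpha_t\ge\alpha_{t+1}>0,\qquad \sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty.\tag{4}$$

We use two conditions on the one-step problem.

**(U) Unit response.** For all $w$, all $u\in\mathcal C$ and all neighbors $x,x'$: if $y$ is $u$-greedy at $(x,w)$, then some $y'$ with $\|y'-y\|_1\le1$ is $u$-greedy at $(x',w)$.

**(C) Concavity.** For every $u\in\mathcal C$, the function $Tu$ is concave in each grid-based coordinate when the other coordinates are held fixed.

Condition (C) is void if all coordinates are plane-based. Both conditions hold for network flows with concave profits (Proposition 5.1).

**Theorem 3.1:** *Assume (U) and (C). Let the learning policy be ergodic, and suppose that $\mu$ is a product measure with $\mu_0>0$. With the basis functions (2), the following hold for every $\gamma\in(0,1)$ and every $n$.*

*1) **Convergence.** Under (4), the iterates (3) converge w.p.1 from any initial condition.*

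*2) **Limit of convergence.** The limit $\bar v$ of $v_{\theta_t}$ is the only solution in $\mathcal V$ of $v=\Pi Tv$. It belongs to $\mathcal C$.*

*3) **Error of the limit.** The limit satisfies*
$$\|\bar v-v^*\|_L\le\frac{\|\Pi v^*-v^*\|_L}{1-\gamma}\le\frac{2}{1-\gamma}\min_{v\in\mathcal V}\|v-v^*\|_L .\tag{5}$$
*If $v^*\in\mathcal V$, then $\bar v=v^*$.*

*4) **Rate of convergence.** There is a number $B_0$, bounded by a universal polynomial in $n,K,R,\tau,1/\mu_0$ and $1/(1-\gamma)$, with the following property. If $B\ge B_0$, $\theta_0=0$ and $\alpha_t=B/(t+B^3)$, then*
$$\mathbb E\,\|v_{\theta_t}-\bar v\|_\infty^2\le B^4/t\qquad\text{for all }t\ge1 .$$

*Proof:* See Appendix I. ∎

The theorem rests on the fact that (U) is equivalent to
$$\|T_wv-T_wu\|_L\le\gamma\|v-u\|_L\qquad\text{for all }w,\ \ u\in\mathcal C,\ \ v:\mathcal Y\to\mathbb R .\tag{6}$$
Only one of the two functions in (6) has to be separable and concave. This is essential, because the iterates of (3) need not be concave and $v^*$ need not be separable.

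If $\mu$ is uniform and all coordinates use the same family, the factors in (2) are equal and can be absorbed in the step-sizes. The theorem then applies to the functions $\phi_{ik}/n$, which form a soft partition and satisfy the bound proposed in [1].

The next result shows that neither (U) nor independence can be removed. We take $K=1$, so that the two families coincide and (C) is void.

**Theorem 3.2:** *Let $K=1$.*

*1) **Unit response.** Let $\gamma>1/\sqrt2$, and let $r$ be any real-valued reward on $\{0,1\}^n\times\{0,1\}^n$ that violates (U). Then there are a real-valued reward $r'$ satisfying (U) and a learning policy drawing i.i.d. actions from a positive product law with the following property. For the problem with $2n$ resources and reward*
$$r(x^1,y^2)+r'(x^2,y^1),\tag{7}$$
*the equation $v=\Pi Tv$ has at least three solutions.*

*2) **Independence.** Let $\gamma>1/2$. There are a problem with $n=3$ satisfying (U) and an ergodic learning policy with $\mu_0>0$ such that, under (4), the iterates (3) converge with probability 0.*

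*Proof:* See Appendix II. ∎

If both terms of (7) satisfy (U), so does their sum. Statement 1 therefore says that no real-valued reward can be added to this class without losing uniqueness under the coupling (7).

Independence becomes unnecessary if the temporal difference is taken between neighboring resource vectors, as in the slope-learning methods of [15], [17]. Keep a table $m_t(i,k)$, for $0\le k<K$. Let $u[m]\in\mathcal C$ be the function that vanishes at $0$ and whose increments in coordinate $i$ are the entries of $m(i,\cdot)$, sorted in non-increasing order. Put $u_t=u[m_t]$ and update
$$m_{t+1}(i,k)=m_t(i,k)+\alpha_t(i,k)\big[(T_{W_{t+1}}u_t)(Y_t+e_i)-(T_{W_{t+1}}u_t)(Y_t)-m_t(i,k)\big]\tag{8}$$
for the pairs with $Y_t(i)=k<K$. The other entries are unchanged, and for them we set $\alpha_t(i,k)=0$.

**Theorem 3.3:** *Assume (U) only, and let $\varepsilon=\inf_{u\in\mathcal C}\|u-v^*\|_L$.*

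*1) **Fixed policies.** Let the learning policy be ergodic with $\mu_0>0$, and let the updated entries use step-sizes satisfying (4). Then $u_t$ converges w.p.1 to a deterministic $\bar u$ with $\|\bar u-v^*\|_L\le2\varepsilon/(1-\gamma)$.*

*2) **Arbitrary policies.** Let the actions and the step-sizes $\alpha_t(i,k)\in[0,1]$ depend in any way on the history up to time $t$. Suppose that, w.p.1, $\sum_t\alpha_t(i,k)=\infty$ and $\sum_t\alpha_t(i,k)^2<\infty$ for each of the $nK$ entries. Then, w.p.1,*
$$\limsup_{t\to\infty}\|u_t-v^*\|_L\le\frac{2\varepsilon}{1-\gamma}.$$

*Proof:* See Appendix III. ∎

With step-sizes equal to reciprocal visit counts, Statement 2 asks only that each level of each resource be visited infinitely often. Most resource vectors need never be visited.

## IV. RELATED WORK

Our starting point is [1], whose convergence theorem does not hold as stated. The following is a one-state form of an example of Tsitsiklis and Van Roy [4]. Take two equally likely actions, zero rewards, $\gamma=0.9$, and one basis function with values $1/2$ and $1$. For $\theta_0>0$ and $\alpha_t\le1$, each step multiplies $\theta_t$ by $1+0.2\alpha_t$ or $1-0.1\alpha_t$ with equal probability. Under (4), $\theta_t\to\infty$ w.p.1. The argument in [1] bounds the restoring term from above where a lower bound is needed. Its plan of proving maximum-norm stability through $p$-norms does work in our setting, once the coordinates are the marginal values.

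Most positive results use one of two norms. The maximum norm underlies soft-state aggregation [6], averagers [7], interpolation-based Q-learning [8] and Wang's recent infinite-dimensional framework [9]. These methods replace the least-squares update by an averaging one. The $L^2(\mu)$ norm underlies on-policy evaluation [5] and the condition of Melo, Meyn and Ribeiro [10], which ties the discount factor to the mismatch between the learning and greedy policies.

Lee and He [11] give a diagonal dominance condition, and Lee and Lim [12] give a joint spectral radius condition. Both are certificates on the matrices of all policies, to be verified for each instance. Our mean dynamics also contract in a maximum norm, but we derive this from the structure of the problem, and we constrain only the policies that are greedy for functions in $\mathcal C$. Meyn [13] and Liu, Xie and Zhang [14] prove boundedness, without convergence to a point, under suitable parameter-dependent exploration.

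Separable concave approximations for resource allocation were developed by Godfrey and Powell [15] and Topaloglu and Powell [16]. Convergence of slope learning was proved for separable problems without bootstrapping [17] and for multistage problems with a scalar resource [18]. We know of no earlier convergence theorem or bound like (5) for general multistage networks of interacting resources. The update (8) belongs to this family, with sorting in place of the projection used in [17].

Several ingredients are classical. The response of optimal flows to a small change in the data was studied by Granot and Veinott [19], and was used for fleet models with separable value functions in [20]. Proposition 5.1 is a form of this theory. For a single stock, contraction of marginal values goes back to Deaton and Laroque [21]; see also Li and Stachurski [22]. Proposition 1.2 uses Hoeffding's projection and the familiar expression of a regression slope as an average of difference quotients. Proposition 1.3 combines the Poisson equation method [23] with smooth $p$-norm Lyapunov functions, in the spirit of [24]. Our contribution is the multidimensional inequality (6) with $v$ arbitrary, and the three theorems above.

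## V. AN ILLUSTRATIVE EXAMPLE

For each $w$, consider a finite directed graph with a distinguished node $o$. Every arc has finite integer bounds and a profit that is a concave function of its integer flow. Flow is conserved at every node other than $o$, subject to an integer supply at that node.

Among the nodes other than $o$ there are $n$ *input nodes*, and $x_i$ is added to the supply of the $i$th. There are also $n$ *output arcs*, which end at $o$ and have bounds $[0,K]$. Let $r_w(x,y)$ be the largest profit of an integer flow that carries $y_j$ on the $j$th output arc, for each $j$. The graph and all its data may depend on $w$, subject to the feasibility and boundedness assumptions of Section II.

**Proposition 5.1:** *Such rewards satisfy (U) and (C).*

*Proof:* Fix $w$ and $u\in\mathcal C$, and add $u_j$ to the profit of the $j$th output arc. The $u$-greedy actions are then the outputs of optimal flows. Let $f$ be any optimal flow at $x$, and let $f'$ be optimal at $x'$, where $x'=x\pm e_i$ or $x'=x+2e_i$.

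By flow decomposition, $f'-f$ is a sum of unit flows along cycles and along $\|x'-x\|_1$ simple paths between input node $i$ and $o$. These can be chosen to agree in sign with $f'-f$ on every arc they use. Let $\pi$ be one of the path flows. On each arc, $f+\pi$ and $f'-\pi$ lie between $f$ and $f'$ and have the same sum as $f$ and $f'$. They therefore respect the bounds and, by concavity, their total profit is at least that of $f$ and $f'$.

If $x'=x\pm e_i$, then $f+\pi$ is feasible at $x'$ and $f'-\pi$ is feasible at $x$. Hence both are optimal. A simple path with endpoint $o$ contains at most one output arc, which gives (U).

If $x'=x+2e_i$, both flows are feasible at $x+e_i$. Hence $2T_wu(x+e_i)\ge T_wu(x)+T_wu(x+2e_i)$, and averaging over $w$ gives (C). ∎

As an instance, take $n$ depots that hold up to $K$ vehicles each. Every period brings a random set of transport requests. A vehicle may stay, move empty, serve a request or be released, and each depot may hire one vehicle. Requests compete for vehicles, and vehicles compete for space. This is a network of the above kind. If fares and costs are at most 1, we may take $R=n(K+1)$.

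Let the learning policy do nothing with probability $1/2$. Otherwise it picks a depot uniformly, chooses between hiring and releasing one vehicle with equal probability, and does so if the result lies in $\mathcal Y$. This is a lazy random walk in a box. Its law $\mu$ is uniform, and $\tau$ is polynomial in $n$ and $K$.

By Theorem 3.1, Q-learning with at most $n(K+1)$ parameters converges for every $\gamma$ and every law of the requests. Polynomially many samples bring it close to its limit, uniformly over all $(K+1)^n$ resource vectors. By comparison, for $K=1$ the maximum norm of $\Pi$ is $\mathbb E|1+\sigma_1+\dots+\sigma_n|$, with independent random signs $\sigma_i$. The usual requirement $\gamma\|\Pi\|_\infty<1$ would thus allow only $\gamma=O(n^{-1/2})$.

## VI. CONCLUDING REMARKS

The condition of [1] is an $\ell_1$ bound on the *values* of the basis functions, and any bounded basis meets it after scaling. Condition (U) is an $\ell_1$ bound on the *response* of the greedy decision to a change of state. It is exactly what the contraction (6) requires.

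We close with three remarks.

First, adding a function of $(x,w)$ to the reward does not change the greedy actions. With plane-based functions, Theorem 3.1 therefore covers network flows with an arbitrary additional bounded state reward. The same is true of Theorem 3.3.

Second, our rate counts samples. In a network, the maximization in (3) is a minimum-cost flow problem when the functions are plane-based, and those in (8) are always convex-cost flow problems. With grid-based functions, the iterates of (3) may be non-concave, and we make no claim about the cost of maximizing them.

Finally, the error bounds are relative to the best separable approximation of $v^*$. They do not assert that this approximation is good in every network.

## APPENDIX I
## PROOF OF THEOREM 3.1

We first show that $T$ and $\Pi$ behave well in $\|\cdot\|_L$. We then write (3) in coordinates that make its mean dynamics a diagonally weighted contraction toward $\bar v$. The error bound comes last.

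### A. Contraction of marginal values

**Proposition 1.1:** *Condition (U) holds if and only if (6) holds.*

*Proof:* Fix $w$, and write $r=r_w$ and $M=\gamma^{-1}T_w$.

Assume (U). Let $u\in\mathcal C$, let $v$ be arbitrary, and put $\eta=\|v-u\|_L$. Let $x,x'$ be neighbors, and let $y$ be $v$-greedy at $x$. Adding a constant to $v$ changes neither side of (6), so we may assume $v(y)=u(y)$. Then
$$v(z)\ge u(z)-\eta\|z-y\|_1\qquad\text{for all }z .\tag{9}$$
For $s\ge0$ define
$$f_x(s)=\max_z\big[r(x,z)+u(z)-s\|z-y\|_1\big],$$
and define $f_{x'}$ in the same way, with the same $y$.

Both functions are continuous and piecewise linear. Away from finitely many points, the derivative of each equals $-\|z-y\|_1$ for any of its maximizers $z$. The function $u-s\|\cdot-y\|_1$ belongs to $\mathcal C$, so (U) lets us choose the two maximizers at distance at most 1. The derivatives thus differ by at most 1, and
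$$f_{x'}(\eta)-f_x(\eta)\ge f_{x'}(0)-f_x(0)-\eta .$$
By (9), $Mv(x')\ge f_{x'}(\eta)$. Also $Mv(x)=r(x,y)+u(y)\le f_x(\eta)$. Therefore
$$Mv(x')-Mv(x)\ge Mu(x')-Mu(x)-\eta .$$
Repeating the argument with $x$ and $x'$ exchanged gives (6).

Conversely, suppose that $y$ is $u$-greedy at $x$, and that every $u$-greedy action at the neighbor $x'$ is at distance at least 2 from $y$. Let $v=u-s\|\cdot-y\|_1$. For small $s>0$ we have $Mv(x)=Mu(x)$ and $Mv(x')\le Mu(x')-2s$. Since $\|v-u\|_L=s$, (6) fails. ∎

Averaging over $w$ shows that (6) also holds with $T$ in place of $T_w$.

Let $\Pi_i$ be the orthogonal projection onto the mean-zero functions in the span of $\{\phi_{ik}\}_k$. Define $Gf=\xi^\top\mathbb E_\mu[\xi f]$.

**Proposition 1.2:** *Let $\mu$ be a product measure with $\mu_0>0$. Then $\|\Pi f\|_L\le\|f\|_L$ for every $f$. If $f$ is concave in each grid-based coordinate, then $\Pi f\in\mathcal C$. Moreover,*
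$$Gf=n\,\mathbb E_\mu f+\sum_i\lambda_i\Pi_if,\qquad\text{with constants }\lambda_i\in[\mu_0,1].\tag{10}$$

*Proof:* By independence, the ranges of the $\Pi_i$ are orthogonal, so $\Pi f=\mathbb E_\mu f+\sum_i\Pi_if$. The increments of $\Pi f$ in coordinate $i$ are those of $\Pi_if$.

Let $f_i(k)=\mathbb E_\mu[f\mid y_i=k]$. This averages $f$ over the other coordinates with a law that does not depend on $k$. Hence the increments of $f_i$ are at most $\|f\|_L$ in absolute value, and $f_i$ is concave if $f$ is concave in coordinate $i$.

For a grid-based coordinate, $\Pi_if=f_i-\mathbb E_\mu f$. For a plane-based coordinate, $\Pi_if$ is affine with slope
$$\frac{\mathbb E[(Z-Z')(f_i(Z)-f_i(Z'))]}{\mathbb E[(Z-Z')^2]},$$
where $Z,Z'$ are independent with the law of $y_i$. This slope is at most $\|f\|_L$ in absolute value. The first two claims follow.

A grid-based coordinate contributes $f_i=\mathbb E_\mu f+\Pi_if$ to $Gf$, so $\lambda_i=1$. For a plane-based coordinate, put $s=y_i/K$ and $\bar s=\mathbb E_\mu s$. Its contribution is
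$$s\,\frac{\mathbb E_\mu[sf]}{\bar s}+(1-s)\frac{\mathbb E_\mu[(1-s)f]}{1-\bar s}=\mathbb E_\mu f+\frac{\operatorname{Cov}(s,f)}{\bar s(1-\bar s)}(s-\bar s).$$
Thus $\lambda_i=\operatorname{Var}(s)/(\bar s(1-\bar s))$. This is at most 1 because $0\le s\le1$. Since $s$ takes each of the values 0 and 1 with probability at least $\mu_0$, we also have $\lambda_i\ge4\mu_0(\bar s^2+(1-\bar s)^2)\ge\mu_0$. ∎

### B. Convergence of the iterates

**Proposition 1.3:** *Let the learning policy be ergodic, and consider in $\mathbb R^d$ the recursion*
$$\zeta_{t+1}=\zeta_t+\alpha_t\,g(\zeta_t,Y_t,W_{t+1}).$$
*Suppose that $g$ is $A$-Lipschitz in $\zeta$ for $\|\cdot\|_\infty$, and that $\|g(0,y,w)\|_\infty\le A$, where $A\ge1$. Suppose also that, for $Y\sim\mu$ independent of $W$,*
$$h(\zeta):=\mathbb E\,g(\zeta,Y,W)=\Lambda(F(\zeta)-\zeta),\qquad\|F(\zeta)\|_\infty\le\beta\|\zeta\|_\infty ,\tag{11}$$
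*where $0\le\beta<1$ and $\Lambda$ is diagonal with entries $\Lambda_j\in[1/A,A]$.*

*Then $\zeta_t\to0$ w.p.1 under (4). Furthermore, there is a $C$, bounded by a universal polynomial in $d,A,\tau,1/(1-\beta)$, such that $B\ge C$ and $\alpha_t=B/(t+B^3)$ imply*
$$\mathbb E\|\zeta_t\|_\infty^2\le CB^3(1+\|\zeta_0\|_\infty^2)/t .$$

*Proof:* Throughout, $C$ denotes a polynomially bounded constant that may change from line to line.

*Step 1: a Lyapunov function.* Let $p=2+2\log d/(1-\beta)$. Then $d^{1/p}\le e^{(1-\beta)/2}\le2/(1+\beta)$, and so $1-\beta d^{1/p}\ge(1-\beta)/2$. Define
$$\|\zeta\|=\Big(\sum_j|\zeta_j|^p/\Lambda_j\Big)^{1/p},\qquad U(\zeta)=\|\zeta\|^2 .$$
This norm is within a factor $C$ of the maximum norm. By Hölder's inequality and $\|F(\zeta)\|_p\le\beta d^{1/p}\|\zeta\|_p$,
$$\begin{aligned}\langle\nabla U(\zeta),h(\zeta)\rangle&=2\|\zeta\|^{2-p}\sum_j|\zeta_j|^{p-1}\operatorname{sgn}(\zeta_j)\,(F_j(\zeta)-\zeta_j)\\&\le-(1-\beta)\|\zeta\|^{2-p}\|\zeta\|_p^p\ \le\ -c\,U(\zeta),\end{aligned}\tag{12}$$
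where $c=(1-\beta)/A$. We also use $|\langle\nabla U(\zeta),s\rangle|\le2\|\zeta\|\|s\|$ and the standard smoothness inequality for squared $p$-norms with $p\ge2$:
$$U(\zeta+s)\le U(\zeta)+\langle\nabla U(\zeta),s\rangle+(p-1)\|s\|^2 .\tag{13}$$

*Step 2: the Markov noise.* Define
$$\hat g(\zeta,y)=\sum_{s\ge0}\sum_z\big(P^s(y,z)-\mu(z)\big)\,\mathbb E\,g(\zeta,z,W).$$
This function is $C$-Lipschitz in $\zeta$, has norm at most $C(1+\|\zeta\|)$, and satisfies
$$\hat g(\zeta,y)-\sum_zP(y,z)\hat g(\zeta,z)=\mathbb E\,g(\zeta,y,W)-h(\zeta).$$
Let $\mathcal F_t$ be the history up to and including $Y_t$. It follows that
$$N_{t+1}=g(\zeta_t,Y_t,W_{t+1})-h(\zeta_t)+\hat g(\zeta_t,Y_{t+1})-\hat g(\zeta_t,Y_t)$$
has conditional mean zero given $\mathcal F_t$. Also $\|N_{t+1}\|\le C(1+\|\zeta_t\|)$.

Put $\tilde\zeta_t=\zeta_t+\alpha_t\hat g(\zeta_t,Y_t)$. Then
$$\tilde\zeta_{t+1}=\tilde\zeta_t+\alpha_th(\tilde\zeta_t)+\alpha_tN_{t+1}+\rho_t,\tag{14}$$
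where
$$\rho_t=\alpha_t\big(h(\zeta_t)-h(\tilde\zeta_t)\big)+\alpha_{t+1}\hat g(\zeta_{t+1},Y_{t+1})-\alpha_t\hat g(\zeta_t,Y_{t+1}).$$
The Lipschitz bounds give $\|\rho_t\|\le C\omega_t(1+\|\zeta_t\|)$, where $\omega_t=\alpha_t^2+\alpha_t-\alpha_{t+1}$ is summable.

*Step 3: convergence.* Once $\alpha_t\le1/C$, we have $1+\|\zeta_t\|\le2(1+\|\tilde\zeta_t\|)$ and $\omega_t\le2\alpha_t$. Substituting (14) into (13) and using (12) gives
$$\mathbb E[U(\tilde\zeta_{t+1})\mid\mathcal F_t]\le(1-c\alpha_t)U(\tilde\zeta_t)+C\omega_t\big(1+U(\tilde\zeta_t)\big).\tag{15}$$
Since $\sum_t\omega_t<\infty$, the almost-supermartingale theorem [25] shows that, w.p.1, $U(\tilde\zeta_t)$ converges and $\sum_t\alpha_tU(\tilde\zeta_t)<\infty$. As $\sum_t\alpha_t=\infty$, the limit is 0. Hence $\zeta_t\to0$.

*Step 4: the rate.* Let $s=t+B^3$ and $\alpha_t=B/s$. Then $\alpha_t\le B^{-2}$ and $\omega_t\le2\alpha_t^2$. For $B$ above a polynomial threshold, (15) holds from $t=0$, and $U_t=\mathbb E\,U(\tilde\zeta_t)$ satisfies
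$$U_{t+1}\le(1-2/s)U_t+B^3/s^2 .$$
Since $(s-1)/s^2\le1/(s+1)$, induction gives $U_t\le B^3(1+U_0)/s$. The claim follows from $\mathbb E\|\zeta_t\|_\infty^2\le C(U_t+\alpha_t^2)$ and $U_0\le C(1+\|\zeta_0\|_\infty^2)$. ∎

We now apply this to (3). Put $\kappa=(1-\gamma)/(2nK)$ and $\beta=(1+\gamma)/2$. For $v\in\mathcal V$, let $Jv$ be the vector that lists $\kappa\mathbb E_\mu v$, the $K$ increments of each grid-based coordinate, and the slope of each plane-based coordinate. Then $J$ is a linear bijection from $\mathcal V$ to $\mathbb R^d$, with $d\le nK+1$. Moreover,
$$\|Jv\|_\infty=\max\{\kappa|\mathbb E_\mu v|,\|v\|_L\},\qquad\|v\|_\infty\le|\mathbb E_\mu v|+nK\|v\|_L\le\tfrac2\kappa\|Jv\|_\infty .\tag{16}$$

Let $u\in\mathcal C\cap\mathcal V$ and $v\in\mathcal V$. Propositions 1.1 and 1.2 give
$$\|\Pi Tv-\Pi Tu\|_L\le\gamma\|v-u\|_L .$$
Since $\Pi$ preserves means, (16) also gives
$$\kappa|\mathbb E_\mu(\Pi Tv-\Pi Tu)|\le\kappa\gamma\|v-u\|_\infty\le(\gamma+\kappa nK)\|J(v-u)\|_\infty .$$
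Together these yield
$$\|J(\Pi Tv-\Pi Tu)\|_\infty\le\beta\|J(v-u)\|_\infty .\tag{17}$$

By (C) and Proposition 1.2, $\Pi T$ maps the nonempty closed set $\mathcal C\cap\mathcal V$ into itself. By (17), it has a fixed point $\bar v$ there. Applying (17) to $\bar v$ and $0$, and using $\|T0\|_\infty\le R$, gives $\|J\bar v\|_\infty\le2R/(1-\beta)$.

Let $\zeta_t=J(v_{\theta_t}-\bar v)$ and $\Gamma_y=\xi^\top(\cdot)\,\xi(y)\in\mathcal V$. Then (3) has the form of Proposition 1.3, with
$$g(\zeta,y,w)=\big[(T_wv)(y)-v(y)\big]\,J\Gamma_y,\qquad v=\bar v+J^{-1}\zeta .$$
We have $0\le\Gamma_y\le n/\mu_0$, so $\|J\Gamma_y\|_\infty\le n/\mu_0$. The bracket is $(4/\kappa)$-Lipschitz in $\zeta$, and at $\zeta=0$ its absolute value is at most $R+2\|\bar v\|_\infty$. The bounds on $g$ therefore hold with a polynomial $A$.

By (10), $G=G\Pi$, and $JG=\Lambda J$ on $\mathcal V$ for a diagonal $\Lambda$ with entries in $[\mu_0,n]$. Hence
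$$h(\zeta)=JG(Tv-v)=\Lambda\big(J(\Pi Tv-\bar v)-\zeta\big).$$
Inequality (17) with $u=\bar v$ is now exactly the condition on $F$ in (11).

Proposition 1.3 shows that $v_{\theta_t}\to\bar v$ w.p.1. The vectors $\theta_t-\theta_0$ lie in the span of $\{\xi(y):y\in\mathcal Y\}$, on which $\theta\mapsto v_\theta$ is injective. So $\theta_t$ converges too, which proves Statement 1. Statement 4 follows from the rate in Proposition 1.3, (16) and the bound on $J\bar v$, after enlarging $B_0$ to absorb the polynomial factors.

### C. Limit of convergence

If $v\in\mathcal V$ solves $v=\Pi Tv$, then (17) with $u=\bar v$ forces $v=\bar v$. This proves Statement 2. It also shows that $\bar v=v^*$ whenever $v^*\in\mathcal V$.

Since $\bar v\in\mathcal C$, we may apply (6) to the pair $v^*,\bar v$, even though $v^*$ need not be separable. This gives
$$\|\bar v-v^*\|_L\le\|\Pi(T\bar v-Tv^*)\|_L+\|\Pi v^*-v^*\|_L\le\gamma\|\bar v-v^*\|_L+\|\Pi v^*-v^*\|_L ,$$
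which is the first inequality in (5). For the second, write $\Pi v^*-v^*=\Pi(v^*-v)-(v^*-v)$ for any $v\in\mathcal V$, and use Proposition 1.2. ∎

## APPENDIX II
## PROOF OF THEOREM 3.2

### A. Unit response

For $K=1$, both $\mathcal C$ and $\mathcal V$ are the affine functions. For $b\in\mathbb R^n$ let
$$f_b(x)=\max_y\,[r(x,y)+b^\top y].$$
Since $r$ violates (U), there are a vector $\bar b$ and two neighbors such that some maximizer $z$ at one is at distance at least 2 from all maximizers at the other. Subtracting a small multiple of the affine function $\|\cdot-z\|_1$ from the objective makes $z$ unique at the first point and creates no new maximizer at the second. A smaller generic perturbation makes the second maximizer unique as well.

We may therefore assume that the maximizers $y$ at $\bar x$ and $y'$ at $\bar x+e_i$ are unique and differ in two coordinates $j$ and $k$, and possibly in others. Let $\chi(z)=0$ if $(z_j,z_k)=(y_j,y_k)$, and $\chi(z)=1$ otherwise.

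Fix a product law on each of the two blocks. For a function $f$ on a block, let $D_lf$ be its increment in coordinate $l$, averaged over the other coordinates. For a positive law this is the $l$th slope of $\Pi f$. We regard $f_b$ as a function on the first block and $\chi$ as a function on the second. Put $\bar a=\gamma D_if_{\bar b}$ and, for $\eta>0$,
$$r'(x,z)=\gamma^{-1}\bar b^\top x-\bar az_i-\eta\,|z_i-\chi(x)| .$$
Only coordinate $i$ of a greedy action for $r'$ needs to depend on $x$. Hence $r'$ satisfies (U).

Let $v=\text{const}+a^\top y^1+b^\top y^2$ and $s=a_i-\bar a$. Write $[s]$ for $s$ clipped to $[-\eta,\eta]$. Maximizing over the two blocks in (7) gives
$$Tv(x)=\text{const}+\gamma f_b(x^1)+\bar b^\top x^2+\gamma[s]\chi(x^2).$$
The equation $v=\Pi Tv$ thus requires $a=\gamma Df_b$ and $b=\bar b+\gamma[s]D\chi$. The constant term is then determined uniquely, because $T(v+c)=Tv+\gamma c$. So the solutions correspond to those of
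$$s=\psi([s]),\qquad\psi(s)=\gamma D_i\big(f_{\bar b+\gamma sD\chi}-f_{\bar b}\big).$$

Suppose first that the two laws are the point masses at $\bar x$ and $y$. Then $D\chi=(y'_j-y_j)e_j+(y'_k-y_k)e_k$. Since the maximizers are unique, there is an $\eta>0$ such that
$$\psi(s)=\gamma^2s\,(D\chi)^\top(y'-y)=2\gamma^2s\qquad\text{for }|s|\le\eta .$$
Now $2\gamma^2>1$, and $\psi(\pm\eta)$ depends continuously on the laws. So $\psi(\eta)>\eta$ and $\psi(-\eta)<-\eta$ for some positive product laws. For these laws, $0$, $\psi(\eta)$ and $\psi(-\eta)$ are three distinct solutions. All actions are feasible, so the learning policy can draw them i.i.d. from these laws. ∎

### B. Independence

Let $\chi$ be the indicator of $\{000,111\}$, let $S=\{000,100,010,111\}$, and put $q=1/(2\gamma)<1$. Every feasible action at $x$ earns $\chi(x)$. There are two values of $w$.

- With probability $q$, the feasible actions are $0$ and $\chi(x)e_3$. The learning policy chooses $0$.
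- With probability $1-q$, all actions are feasible. The learning policy chooses uniformly from $S$.

Condition (U) holds in both cases. The sequence $\{Y_t\}_{t\ge1}$ is i.i.d. with support $S$, and $\mu_0>0$.

Affine functions interpolate arbitrary values on $S$. The mean update $h(\theta)=\mathbb E_\mu[\xi(Tv_\theta-v_\theta)]$ can therefore vanish only if $v_\theta=Tv_\theta$ on $S$. If $a$ is the third slope of $v_\theta$, then $Tv_\theta=\text{const}+\gamma(1+qa^+)\chi$, where $a^+=\max\{a,0\}$. Equality on $S$ would give
$$a=v_\theta(111)+v_\theta(000)-v_\theta(100)-v_\theta(010)=2\gamma(1+qa^+)=2\gamma+a^+ ,$$
which is impossible. So $h$ has no zero.

The decomposition (14) does not use the form (11) of $h$, and it applies to $\theta_t$. On the event that $\theta_t$ converges, $\sum_t\rho_t$ converges. The martingale $\sum_t\alpha_tN_{t+1}$ also converges w.p.1 on this event, since its conditional variances are summable there. Hence $\sum_t\alpha_th(\tilde\theta_t)$ converges. As $h$ is continuous and $\sum_t\alpha_t=\infty$, the limit of $\theta_t$ would be a zero of $h$. The event therefore has probability 0. ∎

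## APPENDIX III
## PROOF OF THEOREM 3.3

Write $\partial_if(y)=f(y+e_i)-f(y)$. Every order statistic is 1-Lipschitz in the maximum norm, so
$$\|u[m]-u[m']\|_L\le\|m-m'\|_\infty .\tag{18}$$
Fix $u\in\mathcal C$, let $m^\circ$ be its table of increments, and put $\varepsilon'=\|u-v^*\|_L$. Then $u[m^\circ]$ differs from $u$ by a constant. By (6) and (18), for every $m$,
$$\|Tu[m]-u\|_L\le\gamma\|u[m]-v^*\|_L+\varepsilon'\le\gamma\|m-m^\circ\|_\infty+(1+\gamma)\varepsilon' .\tag{19}$$
Applying (6) with the zero function also gives
$$\|T_wu[m]\|_L\le2R+\|m\|_\infty .\tag{20}$$
Set $a=(1+\gamma)\varepsilon'/(1-\gamma)$, so that $a+\varepsilon'=2\varepsilon'/(1-\gamma)$. It suffices to prove both bounds with $\varepsilon'$ in place of $\varepsilon$, and then to take a sequence of functions $u$ with $\varepsilon'\to\varepsilon$.

### A. Fixed policies

Define $\Phi(m)(i,k)=\mathbb E_\mu[\partial_iTu[m]\mid y_i=k]$. By (6) and (18), $\Phi$ is a $\gamma$-contraction in the maximum norm. Let $\bar m$ be its fixed point.

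The mean of the update direction in (8) is $\Lambda(\Phi(m)-m)$, where $\Lambda$ is diagonal with entries $\mu\{y_i=k\}$. The sampled direction is 2-Lipschitz in $m$, and it is bounded at $\bar m$ by (20). Proposition 1.3 gives $m_t\to\bar m$ w.p.1, so $u_t\to\bar u=u[\bar m]$.

Each entry of $\bar m-m^\circ$ is an average of increments of $T\bar u-u$. Hence (19) gives $\|\bar m-m^\circ\|_\infty\le a$, and (18) gives $\|\bar u-v^*\|_L\le a+\varepsilon'$.

### B. Arbitrary policies

We use the following result [26, Lemma 1]. Let a finite-dimensional adapted process satisfy $\Delta_{t+1}(j)=(1-\alpha_t(j))\Delta_t(j)+\alpha_t(j)Z_t(j)$, with step-sizes as in Statement 2. If
$$|\mathbb E[Z_t(j)\mid\mathcal F_t]|\le\gamma\|\Delta_t\|_\infty,\qquad\operatorname{Var}(Z_t(j)\mid\mathcal F_t)\le C(1+\|\Delta_t\|_\infty)^2,$$
then $\Delta_t\to0$ w.p.1.

For an entry $(i,k)$ updated at time $t$, let
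$$b_t(i,k)=\partial_i(Tu_t-u)(Y_t),\qquad\nu_t(i,k)=\partial_i(T_{W_{t+1}}u_t-Tu_t)(Y_t).$$
Set both to zero for the other entries. Since $W_{t+1}$ is independent of $\mathcal F_t$, the noise $\nu_t$ has conditional mean zero. Entrywise,
$$m_{t+1}-m^\circ=(1-\alpha_t)(m_t-m^\circ)+\alpha_t(b_t+\nu_t).$$

Let $b_t'$ be $b_t$ clipped to $[-a,a]$. Define $E_0=0$ and $E_{t+1}=(1-\alpha_t)E_t+\alpha_tb'_t$, so that $\|E_t\|_\infty\le a$ for all $t$. Put $\Delta_t=m_t-m^\circ-E_t$. By (19),
$$\|b_t\|_\infty\le\gamma\|\Delta_t\|_\infty+\gamma a+(1+\gamma)\varepsilon'=\gamma\|\Delta_t\|_\infty+a .$$
Hence $\|b_t-b'_t\|_\infty\le\gamma\|\Delta_t\|_\infty$.

The process $\Delta_t$ satisfies the recursion of the cited lemma with $Z_t=b_t-b'_t+\nu_t$, and (20) gives the variance bound. So $\Delta_t\to0$ w.p.1. It follows that $\limsup_t\|m_t-m^\circ\|_\infty\le a$, and (18) gives $\limsup_t\|u_t-v^*\|_L\le a+\varepsilon'$. ∎
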